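# PAC learning PDFA from hashes fixed in advance

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming learners for probabilistic deterministic finite automata (PDFA) keep only a short summary of each string. Even when merges can be undone, earlier merges decide what is recorded, and that loss is permanent. We ask how many bits per string are needed if all hash functions are fixed before the stream starts.

Consider $\mu$-distinguishable PDFA with at most $n$ states and expected length at most $L$ from every state. For $n\ge\mu^{-3}$, at least six symbols and polynomial sample size, the answer is $\min\{L,\mu^{-2}\}$ bits, up to polylogarithmic factors. The upper bound hashes one random substring of each string. It holds for all $n$ and all alphabets, but does not bound the running time. The lower bound survives rehashing: if also $L\ge n$, a learner below the threshold needs at least $n\mu^3$ batches. For acyclic targets without rare transitions, whose states differ within $F$ symbols, we give a polynomial-time learner that keeps $\tilde O(F/\mu^2)$ bits per string.

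**Keywords:** Automata learning, Streaming data, Hashing, PAC learning, Lower bounds

## 1 Introduction

Probabilistic automata are a common model for the traces of software and networks, and such traces often arrive faster than they can be stored. Streaming learners therefore replace strings by sketches (Balle et al., 2012, 2014). Baumgartner and Verwer (2026) add a way to recover from mistakes. Their learner reads the stream in batches, hashes the futures of each state into Count-Min-Sketches, and undoes its merges after every batch.

Undoing a merge restores the counts, but it cannot restore what was never counted. The prefix tree grows only below states that have been marked red or blue, so earlier decisions determine what is recorded about later strings. This dependence disappears if the hashes are fixed before the first string arrives. Keeping whole strings achieves this, and Baumgartner and Verwer note that their MinHash compression loses the PAC guarantee unless the hashes are as long as the traces. This raises a question: **how short can a hash be, if it is fixed in advance and must still permit PAC learning?**

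We answer it up to polylogarithmic factors, for polynomial sample size and sufficiently many states.

- Hashes of $\tilde O(\min\{L,\mu^{-2}\})$ bits suffice when running time is unrestricted (Theorem 1). For fixed $\mu$, this is polylogarithmic in the string length and in the size of the automaton.
- This length is necessary for $n\ge\mu^{-3}$ and at least six symbols. If also $L\ge n$, it remains necessary for learners that choose new hashes after each of fewer than $n\mu^3$ batches (Theorem 2 and Corollary 1).
- Polynomial time is possible with $\tilde O(F/\mu^2)$ bits for acyclic targets that have lookahead $F$ and no rare transitions (Theorem 3).

The upper bound rests on the fact that a substring carrying $\tilde O(\mu^{-2})$ bits of information almost always reveals the state in which it ends. The lower bound has to reconcile two demands. Every state must announce itself in its near future, and yet the state must stay hidden for about $\mu^{-2}$ steps. Disclosing it with probability $\mu$ per step would hide it for only $1/\mu$ steps. We instead drive the announcements with one of two biased random walks whose mixture is exactly unbiased.

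## 2 Related Work

Clark and Thollard (2004) and Palmer and Goldberg (2007) prove PAC bounds for distinguishable PDFA, and Balle et al. (2012, 2014) carry such bounds over to streams. In these algorithms the current hypothesis determines which part of a string is used. Balle et al. (2010) bound from below the number of queries needed in a variant of the statistical query model. None of these works determines how much of each string must be kept.

Learning from a few bits per example goes back to Ben-David and Dichterman (1998). Steinhardt et al. (2016) relate it to statistical queries and show that parities are hard in this model. Kasiviswanathan et al. (2011) separate interactive from non-interactive learning with masked parities, and Dagan and Feldman (2020) do so for large-margin halfspaces. Parities were first encoded in PDFA by Kearns et al. (1994). Our lower bound builds on these uses of parity, and its biased walks are Doob $h$-transforms. What we add is a way of hiding parities in a *distinguishable* automaton for nearly $\mu^{-2}$ steps.

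The closest work to our upper bound concerns synchronization. Travers and Crutchfield (2011) show that an observer of a stationary deterministic source learns its state exponentially fast, with constants that depend on the source. Lemma 1 is a uniform counterpart, measured in information instead of length. Wieczyński (2026) and arXiv:2612.33578 study the recovery of such sources from block distributions, with block lengths governed by the number of states or by synchronizing and separating words. Sharan et al. (2018) show that windows of length $(\log n)/\epsilon$ predict any hidden Markov model with average KL error $\epsilon$ per symbol. To control the error on whole strings, that bound requires windows as long as the strings. We also use variable-length contexts (Rissanen, 1983; Ron et al., 1996) and minimum distance estimation (Yatracos, 1985).

## 3 Background

The alphabet $\Sigma$ contains a final symbol $\xi$. A PDFA $A$ has a start state $q_0$, a transition function $\tau$, and a distribution $\lambda(q,\cdot)$ on $\Sigma$ for each state $q$. A string ends with its first $\xi$, which counts towards its length. We pad strings by letting $\xi$, and no other symbol, lead to a sink that emits $\xi$ forever. The sink is not counted as a state.

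We write $D_A$ for the distribution of strings, and $D_q(w)$ for the probability that the future of $q$ begins with $w$. For a random string $X$, the state after $t$ symbols is $q_t$, and
$$p_{i,t}(w)=\Pr[X_{i+1}\cdots X_t=w]$$
is the distribution of the *window* $(i,t]$.

**Definition 1 (Targets).** The class $\mathcal C(n,\mu,L)$ contains the PDFA over $\Sigma$ with at most $n$ states such that the expected length from every state is at most $L$, and any two distinct states $q,q'$ have a *witness* $u$ with $|D_q(u)-D_{q'}(u)|\ge\mu$.

**Definition 2 ($b$-bit learner).** Before each batch, a $b$-bit learner chooses the batch size and, for each position in the batch, a function from strings to $\{0,1\}^b$. These choices may depend on its random coins and on earlier batches. It then receives the values of these functions on independent strings from $D_A$. It *learns* a class if, for every target $A$ in the class, it outputs a distribution $H$ with $\|H-D_A\|_1\le\epsilon$ with probability at least $1-\delta$.

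A learner with one batch has all its hashes fixed in advance. Between batches a learner may do anything, including any amount of merging and undoing.

Throughout, $0<\mu,\epsilon,\delta\le 1/2$, $L\ge1$ and $|\Sigma|\ge2$. A tilde hides factors polylogarithmic in the parameters. We use two standard inequalities. For distributions $P,P'$ on sequences, replacing one conditional distribution at a time gives
$$\|P-P'\|_1\le\sum_{t\ge0}\mathbb E_{X\sim P}\big\|P(\cdot\mid X_{\le t})-P'(\cdot\mid X_{\le t})\big\|_1.\tag{1}$$
If two distributions differ by at least $\mu$ on some event, then
$$\sum_x\sqrt{P(x)P'(x)}\le\sqrt{1-\mu^2}\le e^{-\mu^2/2}.\tag{2}$$

## 4 Methodology

### 4.1 Hashing a window

Set
$$N=\lceil 2L\rceil\Big\lceil\log_2\frac4\epsilon\Big\rceil,\qquad \eta=\frac{\epsilon}{56N^2},\qquad \gamma=\frac{\eta}{7N^2},\qquad \alpha=\frac{\mu^2}{4\ln(|\Sigma|L/\mu)},$$
and define $\theta$ by $n^2N(2\theta)^\alpha=\eta$. By repeated use of Markov's inequality, a string is longer than $N$ with probability at most $\epsilon/4$. The hash length is
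$$b=\min\Big\{\Big\lceil\log_2\frac{2|\Sigma|^2}{\theta\eta}\Big\rceil,\ \lceil N\log_2|\Sigma|\rceil\Big\}.$$

For each position of the stream, draw a pair $0\le i<t\le N$ uniformly. Also draw $g:\Sigma^{t-i}\to\{0,1\}^b$ from a family in which distinct words collide with probability at most $2^{-b}$. If the second term defines $b$, take $g$ injective instead.

The *record* of a string $x$ is $(i,t,g,g(x_{i+1}\cdots x_t))$. Only its last $b$ bits depend on the data. We write $O_A$ for its distribution under $A$.

### 4.2 Selecting the hypothesis

Group the automata of $\mathcal C(n,\mu,L)$ by their transition function and by their probabilities rounded down to multiples of $\gamma/(L|\Sigma|)$. Let $\mathcal C_0$ contain one member of each group. By (1), every target is within $L_1$ distance $\gamma$ of its representative. Moreover,
$$\log|\mathcal C_0|=O\big(n|\Sigma|\log(n|\Sigma|L/\epsilon)\big).$$
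Let $\mathcal Y$ consist of the sets $\{y:O_{A'}(y)>O_{A''}(y)\}$ for $A',A''\in\mathcal C_0$.

> **Algorithm 1: Learning from hashed windows**
>
> 1. Draw $(i,t,g)$ independently for each of $M=\lceil\gamma^{-2}\ln(2|\mathcal C_0|^2/\delta)\rceil$ positions.
> 2. Read $M$ strings, and let $\hat O$ be the empirical distribution of their records.
> 3. Return the $H\in\mathcal C_0$ that minimizes $\max_{Y\in\mathcal Y}|O_H(Y)-\hat O(Y)|$.

## 5 Analysis

We first show that windows determine states, and then that they determine the whole distribution. This gives the PAC bound. Next we construct automata for which substantially shorter hashes fail. Running time is treated last.

### 5.1 Analysis of the windows

For a nonempty word $w$, let $q^*$ be a state maximizing $D_q(w)$, and put $\phi(w)=\tau(q^*,w)$. The next lemma says that $\phi$ seldom errs on windows of small probability.

**Lemma 1.** *For $A\in\mathcal C(n,\mu,L)$, $i<t$ and $\vartheta>0$, the window $W=X_{i+1}\cdots X_t$ satisfies*
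$$\Pr\big[p_{i,t}(W)\le\vartheta\text{ and }\phi(W)\ne q_t\big]\le n^2(t-i+1)\,\vartheta^\alpha .$$

*Proof.* Note that $\alpha\le1/4$. For distinct states $q,q'$, define the weight
$$\omega_{q,q'}(w)=D_q(w)^{1/2-\alpha}D_{q'}(w)^{1/2}\le1.$$
Let $u$ be a witness for the pair, cut after its first $\xi$ if it has one. One of the two states emits $u$ with probability at least $\mu$, so $|u|\le L/\mu$ by Markov's inequality.

Let $\mathcal B$ consist of $u$ and all words $u_1\cdots u_{j-1}a$ with $j\le|u|$ and $a\ne u_j$. This is a complete prefix code with at most $S=|\Sigma|L/\mu$ words. On it, $D_q$ and $D_{q'}$ are distributions that differ by at least $\mu$ at $u$. Hölder's inequality and (2) give
$$\sum_{v\in\mathcal B}\omega_{q,q'}(v)\le\Big(\sum_{v\in\mathcal B}\sqrt{D_q(v)D_{q'}(v)}\Big)^{1-2\alpha}\Big(\sum_{v\in\mathcal B}\sqrt{D_{q'}(v)}\Big)^{2\alpha}\le e^{-\mu^2/4}S^\alpha=1.$$

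Let $Z_\ell$ be the maximum, over $q\ne q'$, of the total weight of the words $w\in\Sigma^\ell$ with $\tau(q,w)\ne\tau(q',w)$. At most one such word is a proper prefix of $u$. Every other one begins with a word of $\mathcal B$, after which the two runs are still in distinct states. Weights multiply along the runs, so $Z_\ell\le1+\max_{\ell'<\ell}Z_{\ell'}$. Since $Z_0=1$, we get $Z_\ell\le\ell+1$.

If $q_i$ is the sink, $\phi$ is correct. Otherwise, consider an outcome $q_i=q$, $W=w$ in the event of the lemma. Its probability is at most both $\vartheta$ and $D_q(w)$. It is therefore at most
$$\vartheta^\alpha D_q(w)^{1-\alpha}\le\vartheta^\alpha\,\omega_{q,q^*}(w),$$
and $\tau(q,w)\ne\tau(q^*,w)$. Summing over $q$, $q^*$ and $w$ proves the claim. ∎

A window can be extended backwards until its probability first drops to $\theta$ or below. At that point it usually determines the state, and it still belongs to a small set of words. This is what makes hashing possible.

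**Lemma 2.** *Let $A,A'\in\mathcal C(n,\mu,L)$ have window distributions $p,p'$. Suppose that $|p_{i,t}(E)-p'_{i,t}(E)|\le\eta$ for all $0\le i<t\le N$ and all sets $E$ of at most $|\Sigma|^2/\theta$ words. Then $\|D_A-D_{A'}\|_1\le\epsilon$.*

*Proof.* Fix $0\le t<N$. The *context* of $x\in\Sigma^t$ is its shortest suffix $w$ with $p_{t-|w|,t}(w)\le\theta$, or $x$ itself if there is none. If $w$ is a context, then every history ending in $w$ has context $w$.

Write $p(w)$ for the probability of context $w$ under $A$, and $p(wa)$ for the probability of context $w$ followed by $a$. Define $p'$ in the same way, with the same contexts.

Deleting the first symbol of a nonempty context leaves a window of probability above $\theta$. Hence there are at most $|\Sigma|/\theta$ contexts of each length. For each length, apply the assumption to the words $wa$ with positive difference and to those with negative difference. This gives
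$$\Delta:=\sum_{w,a}|p(wa)-p'(wa)|\le2N\eta.$$

From context $w$, guess the state of $A$ to be $\tau(q_0,w)$ if $|w|=t$, and $\phi(w)$ otherwise. Guess the state of $A'$ by its own version of this rule. Let $e$ and $e'$ be the error probabilities under $A$ and $A'$ respectively.

Summing Lemma 1 over the lengths gives $e\le N\eta$. For $A'$, the contexts with $p'(w)\le2\theta$ likewise contribute at most $N\eta$. Every other context with $|w|<t$ has $p'(w)>2p(w)$, so these contribute at most $2\Delta$. Thus $e'\le5N\eta$.

Let $\nu_w,\nu'_w$ be the next-symbol distributions of the two guessed states. Then
$$\sum_w\|p(w\,\cdot)-p(w)\nu_w\|_1\le2e,$$
and the same holds with primes. By the triangle inequality,
$$\sum_wp'(w)\|\nu'_w-\nu_w\|_1\le2e'+2e+2\Delta.$$

Let $P$ be the process on $\Sigma^N$ that, at every time, draws its next symbol from $\nu_w$ for the current context $w$. Apply (1) to $A$ and $P$, and again to $A'$ and $P$. Time $t$ contributes at most $2e$ to the first sum and at most $4e'+2e+2\Delta$ to the second. Together this is at most $28N\eta$.

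The distributions of the first $N$ symbols under $A$ and $A'$ are therefore within $28N^2\eta=\epsilon/2$. Strings longer than $N$ add at most $\epsilon/2$. ∎

### 5.2 Bounding the error of the hypothesis

**Theorem 1.** *Algorithm 1 learns $\mathcal C(n,\mu,L)$ in one batch of $\tilde O(n|\Sigma|L^8/\epsilon^2)$ strings, with*
$$b=O\Big(\min\Big\{\frac1{\mu^2}\log\frac{|\Sigma|L}{\mu}\log\frac{nL}{\epsilon},\ \ L\log|\Sigma|\log\frac1\epsilon\Big\}\Big).$$
*Its output belongs to $\mathcal C(n,\mu,L)$. No bound on running time is claimed.*

*Proof.* The bounds on $M$ and $b$ follow from their definitions. The minimum distance estimate over a finite class satisfies (Yatracos, 1985; Devroye and Lugosi, 2001, Chapter 6)
$$\|O_H-O_A\|_1\le3\min_{A'\in\mathcal C_0}\|O_{A'}-O_A\|_1+4\max_{Y\in\mathcal Y}|\hat O(Y)-O_A(Y)|.$$
The minimum is at most $\gamma$. By Hoeffding's inequality and a union bound, so is the maximum, with probability at least $1-\delta$. In that case $\|O_H-O_A\|_1\le7\gamma$.

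Each pair $(i,t)$ has probability at least $1/N^2$. Conditional on it, the probabilities of any event under $O_H$ and $O_A$ therefore differ by at most $7\gamma N^2/2=\eta/2$.

Now let $E$ contain at most $|\Sigma|^2/\theta$ words, and consider the event that the hash value lies in $g(E)$. It occurs whenever the window lies in $E$. For any other window it has probability at most $\eta/2$, by the choice of $b$ and $g$. So the probabilities of $E$ under $H$ and $A$ differ by at most $\eta$, and Lemma 2 applies. ∎

### 5.3 Automata that hide their state

We now fix a hash length $b$ and a sample size $M$, and construct targets that are hard for them. Put
$$G=\lceil\log_2(100nM)\rceil,\qquad T=b+2G,\qquad R=\Big\lfloor\min\Big\{\frac{n}{150G^2T^{3/2}},\ \frac{L}{10G^2T}\Big\}\Big\rfloor.\tag{3}$$
Assume $R\ge1$, and let $J=2G+1$ and $m=\lceil5G\sqrt T\rceil$. The six symbols are the *letters* $0,1$, the *signs* $+1,-1$, a *turn* $\diamond$, and $\xi$.

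The automaton $A_k$ depends on keys $k_1,\dots,k_R\in\{0,1\}^T$. It runs through $R$ phases, each of which emits $T$ letters. Its main states are tuples $(i,t,j,s,\pi,c)$, where

- $i$ is the phase, and $t<T$ counts the letters emitted in it;
- $j\in\{0,\dots,J-1\}$ is the position of a wheel;
- $s\in\{\pm1\}$ is the *pad* of the phase;
- $\pi\in\{\pm1\}$ is a running parity;
- $c$ is an integer counter with $|c|<m$.

The start state is $(1,0,0,1,1,0)$. Give each pair $(i,t)$ a distinct name in $\{\pm1\}^G$. Fix also an injective code $\beta(\pi,c)\in\{\pm1\}^G$ whose first coordinate is always $1$. Both exist because $RT$ and $8m$ are at most $n\le2^G$.

With probability $1-1/J$, a main state emits $\diamond$ and increases $j$ modulo $J$. Otherwise it *acts* as follows, and then resets $j$ to $0$.

1. **If $j=0$,** it emits a uniform letter $x$, increases $t$, and multiplies $\pi$ by $(-1)^{k_{i,t}x}$. After the $T$-th letter the next phase begins. Its pad is the final parity, and it starts with $t=0$, $\pi=1$, $c=0$.
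2. **If $1\le j\le G$,** it emits a sign $z$ and changes the counter to $c'=c+z\beta_j(\pi,c)$. The probability of $z$ is
$$\frac12\cdot\frac{2m+sc'}{2m+sc}=\frac12\Big(1+\frac{z\,s\,\beta_j(\pi,c)}{2m+sc}\Big).\tag{4}$$
If $|c'|=m$, the counter *overflows* and the automaton moves to a stop state that emits $\xi$.
3. **If $G<j\le2G$,** it emits coordinate $j-G$ of the name of $(i,t)$.

After phase $R$, one of two answer states emits the final parity as a sign and moves to the stop state.

Rule 2 announces the pad, the parity and the counter itself through small biases. This makes the automaton distinguishable.

**Lemma 3.** *If $150G^2\sqrt T\le1/\mu$, then every $A_k$ belongs to $\mathcal C(n,\mu,L)$, with witnesses of length at most $J$.*

*Proof.* We have $J\le3G$ and $m\le6G\sqrt T$. The number of states is
$$4RTJ(2m-1)+3\le144RG^2T^{3/2}\le n.$$

An action, together with the turns before it, takes $J$ symbols in expectation. After a reset, position $0$ is the most likely place for the next action, so that action emits a letter with probability at least $1/J$. By Wald's identity, the expected length from any state is at most $J(RTJ+1)+2\le10G^2RT\le L$.

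The stop state and the answer states each emit a different symbol with certainty, and never emit $\diamond$. It remains to compare two main states. For $d<J$, the probability of exactly $d$ turns followed by an action is $(1-1/J)^d/J\ge1/(eJ)$.

- If the wheel positions differ, some word $\diamond^d0$ has probability at least $1/(2eJ)$ from one state and $0$ from the other.
- If the positions agree but the pairs $(i,t)$ differ, turning to a coordinate where the names differ gives a gap of at least $1/(eJ)$.
- Otherwise the triples $(s,\pi,c)$ differ. The vector $s\beta(\pi,c)$ determines the triple, so the two vectors differ in some coordinate. There the probabilities (4) differ by at least $1/(3m)$.

In every case the gap is at least $1/(3eJm)\ge1/(150G^2\sqrt T)\ge\mu$. ∎

For the analysis we remove overflow. Let $D_k$ be the process that follows $A_k$, except that after an overflow it continues the phase with the counter frozen and with uniform signs in rule 2. Let $U$ be the process in which all signs of rule 2, and the answer, are uniform, and which never stops early. The process $U$ does not depend on the keys, and its phases are independent.

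Let $V_i\in\{0,1\}^T$ be the letters of phase $i$. The pads are $s_1=1$ and $s_{i+1}=(-1)^{\langle k_i,V_i\rangle}$. Let $c_i$ be the last counter value of phase $i$. It is a function of $k_i$ and the symbols of that phase alone. With $z_*$ denoting the answer symbol, define
$$f_i=\frac{s_ic_i}{2m}\quad(i\le R),\qquad f_{R+1}=s_{R+1}z_*,\qquad \Pi_r=\prod_{i\le r}(1+f_i).$$
Thus $|f_i|\le1/2$ for $i\le R$, and $|f_{R+1}|=1$.

**Lemma 4.** *For $0\le r\le R$, the product $\Pi_rU$ is a distribution that depends only on $k_1,\dots,k_r$. Moreover $D_k=\Pi_{R+1}U$ and $\|D_{A_k}-D_k\|_1\le9R\,2^{-G}$.*

*Proof.* Within phase $i$, the ratios of (4) to $1/2$ telescope to $(2m+s_ic_i)/(2m)=1+f_i$. The answer contributes $1+f_{R+1}$. Hence $\Pi_rU$ is the process that follows $D_k$ for $r$ phases and $U$ afterwards, and $\Pi_{R+1}U=D_k$.

Under $U$, Chernoff's bound shows that a phase takes more than $4JT$ actions with probability at most $e^{-9T/8}\le2^{-G}$. Also under $U$, the counter is a martingale with increments of size at most $1$. By the maximal Azuma–Hoeffding inequality, it overflows within $4JT$ actions with probability at most
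$$2e^{-m^2/(8JT)}\le2\cdot2^{-G}.$$

Given the earlier phases, a phase of $D_k$ has density at most $3/2$ with respect to $U$. So $D_k$ overflows with probability at most $4.5R\,2^{-G}$. The processes $D_k$ and $A_k$ can be coupled to agree until an overflow, which proves the last claim. ∎

The density $1+s_ic_i/(2m)$ of a phase is linear in its pad. Averaging over a uniform pad therefore cancels all the announcements of that phase at once.

### 5.4 Bounds on the number of batches

A pad is a parity of $T>b$ letters. A hash chosen without the key cannot retain it. The next lemma shows that a hash chosen with $r$ keys in hand sees almost nothing of the keys beyond phase $r+G$. We write $h(P)$ for the image of a signed measure $P$ under $h$.

**Lemma 5.** *Let $r\ge0$ with $r+G\le R$. Fix $k_1,\dots,k_r$ and a function $h$ from strings to $\{0,1\}^b$. If the other keys are independent and uniform, then*
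$$\mathbb E\,\big\|h(D_k)-h(\Pi_{r+G}U)\big\|_1\le4R\,2^{-G}.$$

*Proof.* We have
$$\Pi_{R+1}-\Pi_{r+G}=\sum_{\ell=r+G+1}^{R+1}\Pi_{\ell-1}f_\ell.$$
Repeatedly substituting $\Pi_a=\Pi_{a-1}+\Pi_{a-1}f_a$ gives
$$\Pi_{\ell-1}f_\ell=\Pi_r\,f_{r+1}\cdots f_\ell+\sum_{a=r+1}^{\ell-1}\Pi_{a-1}\,f_{a+1}\cdots f_\ell.\tag{5}$$
The first term has $L_1(U)$ norm at most $2^{1-(\ell-r)}$. Over all $\ell$, these norms sum to at most $2\cdot2^{-G}$.

In the term with index $a$, the factor $f_a$ is absent. The key $k_a$ therefore enters only through the pad $s_{a+1}$. Fix all other keys. The term, multiplied by $U$, then has the form
$$(-1)^{\langle k_a,V_a\rangle}\,\psi\,P,\qquad P=\Pi_{a-1}U,\qquad |\psi|\le C:=2^{1-(\ell-a)},$$
where neither $\psi$ nor $P$ depends on $k_a$.

Under $P$, the vector $V_a$ is uniform. For each hash value $y$, orthogonality of the parities gives
$$\begin{aligned}
\mathbb E_{k_a}\Big(\mathbb E_P\big[\mathbf 1_{h=y}\,\psi\,(-1)^{\langle k_a,V_a\rangle}\big]\Big)^2
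&=\sum_v\Big(\mathbb E_P\big[\mathbf 1_{h=y,\,V_a=v}\,\psi\big]\Big)^2\\
&\le C^2\sum_vP(h=y,V_a=v)^2\\
&\le C^2\,2^{-T}P(h=y).
\end{aligned}$$
Take square roots and sum over $y$. By Cauchy–Schwarz, the image of this term has expected norm at most $C\,2^{(b-T)/2}=C\,2^{-G}$.

For each $\ell$, the constants $C$ sum to at most $2$, and there are at most $R$ values of $\ell$. The total is at most $(2R+2)2^{-G}\le4R\,2^{-G}$. ∎

**Theorem 2.** *Let $|\Sigma|\ge6$. Suppose that a $b$-bit learner, using at most $B$ batches and $M$ strings, learns $\mathcal C(n,\mu,L)$ with $\epsilon=1/3$ and $\delta=1/2$. Define $G,T,R$ by (3). If $150G^2\sqrt T\le1/\mu$, then $B\ge R/G$.*

*Proof.* Suppose that $BG<R$, and draw all keys uniformly. By Lemma 3, the learner succeeds on $A_k$ with probability at least $1/2$. Fix its coins so that this remains true on average over the keys.

Consider a simulated run in which batch $d$ is drawn from $\Pi_{dG}U$. By Lemma 4, everything seen before batch $d$ depends only on the first $(d-1)G$ keys. Conditional on those keys and on the earlier batches, the hashes of batch $d$ are fixed and the other keys are uniform. Lemmas 4 and 5 show that each of these hashes satisfies
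$$\mathbb E\,\|h(D_{A_k})-h(\Pi_{dG}U)\|_1\le13R\,2^{-G}.$$
Apply (1) to the sequence consisting of the keys followed by all hash values, taking expectations in the simulated run. The real and simulated runs are within $L_1$ distance $13MR\,2^{-G}\le0.13$.

In the simulated run, the output $H$ is independent of $k_R$ given the other keys. Let $k$ and $k'$ differ only in the last key. The event $z_*=(-1)^{\langle k_R,V_R\rangle}$ has probability $1$ under $D_k$. It has probability $1/2$ under $D_{k'}$, because the letters are uniform. Hence
$$\|D_{A_k}-D_{A_{k'}}\|_1\ge1-18R\,2^{-G}>2/3.$$
So $H$ is within $1/3$ of the target for at most one value of $k_R$. The real success probability is then at most $2^{-T}+0.065<1/2$, a contradiction. ∎

The two theorems together locate the threshold.

**Corollary 1.** *Let $|\Sigma|\ge6$, $n\ge\mu^{-3}$, $\epsilon=1/3$ and $\delta=1/2$. A learner for $\mathcal C(n,\mu,L)$ with*
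$$b+2G\le\frac{\min\{L,\mu^{-2}\}}{(150G^2)^2}$$
*needs more than one batch. If $L\ge n$, it needs at least $n\mu^3$ batches. In particular, for one batch of polynomially many strings, $\tilde\Theta(\min\{L,\mu^{-2}\})$ bits per string are necessary and sufficient.*

*Proof.* The assumption implies the condition of Theorem 2. It also gives
$$\frac{n}{150G^2T^{3/2}}\ge n\mu^3(150G^2)^2,\qquad \frac{L}{10G^2T}\ge2250G^2.$$
Thus $R>G$. If $L\ge n$, the first quantity is the minimum in (3), and $R/G\ge n\mu^3$. For polynomial $M$, the parameter $G$ is logarithmic. Sufficiency is Theorem 1. ∎

### 5.5 Making the learner efficient

Algorithm 1 searches an exponentially large class. Under an additional assumption, ordinary state merging can replace this search.

Call a target *$\rho$-covered* if, for every time $t$, state $q$ and symbol $a$, the probability $\Pr[q_t=q,\ X_{t+1}=a]$ is either $0$ or at least $\rho$. Such a target cannot traverse a cycle, since that would produce arbitrarily small positive probabilities. Its strings therefore have length at most $n$.

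**Theorem 3.** *The $\rho$-covered targets in $\mathcal C(n,\mu,L)$ with witnesses of length at most $F$ can be learned in one batch with $b=\tilde O(F/\mu^2)$. The time and the number of strings are polynomial in $n,|\Sigma|,F,1/\rho,1/\mu,1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* For each $t=0,\dots,n-1$, reserve a group of
$$M_0=\Theta\big(\rho^{-1}(n^2/\epsilon^2+F/\mu^2)\log(n|\Sigma|/\delta)\big)$$
strings. Put $K=F\lceil2\mu^{-2}\ln(4n^2M_0/\delta)\rceil$. Of each string in group $t$, keep the window $(\max\{0,t-K\},\,t+1+F]$ verbatim. We build the target unrolled in time, one layer per group, ignoring strings that have already ended.

First suppose that we are told $q_t$ for each string in group $t$. Estimate $\lambda(q,\cdot)$ by frequencies. Send two observed pairs $(q,a)$ and $(q',a')$, with $a,a'\ne\xi$, to the same state of the next layer if their empirical futures differ by less than $\mu/2$ on all words of length at most $F$.

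By the Chernoff and Hoeffding bounds, the following hold with probability at least $1-\delta/2$. Every possible transition is observed, its probability is estimated within a factor $e^{\pm\epsilon/(2n)}$, and all future frequencies are accurate to $\mu/5$. All merges are then correct. Every word probability is right within a factor $e^{\pm\epsilon/2}$, so the $L_1$ error is at most $\epsilon$.

The actual learner computes $q_t$ from the layers it has already built. If $t\le K$, it runs the kept prefix from the root. Otherwise it runs $w=X_{t-K+1}\cdots X_t$ from the state of layer $t-K$ that gives $w$ the largest estimated probability.

Suppose that the earlier layers are as above, and let $q=q_{t-K}$. A mistake requires a state $q'$ with $\tau(q',w)\ne\tau(q,w)$ and $D_{q'}(w)\ge D_q(w)/4$. Given $q$, the probability of such a window is at most
$$2\sum_{q'}\ \sum_{w:\,\tau(q,w)\ne\tau(q',w)}\sqrt{D_q(w)D_{q'}(w)}\le2n\,e^{-\mu^2K/(2F)}\le\frac{\delta}{2nM_0}.$$
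Here we applied (2) to each block of $F$ symbols. By a union bound, no such window occurs among the $nM_0$ strings, with probability at least $1-\delta/2$. By induction on $t$, the learner then behaves exactly as if it had been told the states. ∎

## 6 Discussion and conclusion

The summary of a stream can be made independent of every merge without keeping whole strings. For polynomial sample size, $n\ge\mu^{-3}$ and at least six symbols, the cost is $\tilde\Theta(\min\{L,\mu^{-2}\})$ bits per string. When strings are shorter than $\mu^{-2}$, no hash fixed in advance saves more than a polylogarithmic factor in the worst case. When they are much longer, one hashed substring is enough. The hard targets need only logarithmic lookahead, so a lookahead that separates all states can be far shorter than the hash that learning requires.

Three limitations remain. The general upper bound is statistical, and we do not know whether polynomial time is possible without the assumptions of Theorem 3. The polynomial sample size and the logarithmic factors have not been optimized. Finally, we have not determined the threshold for $n<\mu^{-3}$, or the exact number of batches needed below it.
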